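# Mass lumping for the obstacle problem: $L^2$-convergence of order $5/2-\varepsilon$ for almost every regular load

Claude

*Autonomous unpublished manuscript*

**Abstract.** The obstacle problem in two and three dimensions is discretized by Lagrange elements of degree at least two with nonnegative lumped masses. The constraint is imposed in the nodes, and the meshes are quasi-uniform. The domain is a convex polytope with $H^s$-regularity for some $s>5/2$. We call a smooth load regular if the free boundary is smooth and strict complementarity holds. For any given sequence of meshes with geometrically decreasing mesh size, we prove that the $L^2$-error is $O(h^{5/2-\varepsilon})$ for almost every regular load. The exponent $5/2$ cannot be improved. An exceptional set is unavoidable: for quadratic triangles with constraints in all nodes, every regular load admits meshes on which the order is exactly two. For the planar Laplacian with positive load and random boundary value, no assumption on the free boundary is needed.

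**Key words.** obstacle problem, state constraint, higher order finite elements, mass lumping, a priori error estimates, Aubin–Nitsche trick.

**AMS Subject Classifications.** 65N15, 65N30, 65K15, 49M25, 35R35

## 1 Introduction

Pointwise bounds limit the accuracy of higher order finite elements. For bounds on the control, Rösch and Wachsmuth [2016] combined nodal constraints with a nonnegative lumped mass matrix. A nodal projection formula then reduces the effect of the kink to a quadrature error. Up to logarithms, their states converge with order two on quasi-uniform meshes and with order up to four on meshes refined at the kink. We study the same discretization principle for the obstacle problem. Here the bound acts on the state, and no projection formula is available.

The energy error for the obstacle problem is classical. Linear elements give order one, see Falk [1974]. Quadratic elements give order $3/2-\varepsilon$, see Brezzi et al. [1977]. For an equation, the Aubin–Nitsche trick would add one order in $L^2$. For the obstacle problem this gain can fail, see Christof and Meyer [2018]. Order two, up to small losses, is known for linear elements under a discrete maximum principle, see Baiocchi [1977], Nitsche [1977], and for a regularized scheme, see Hafemeyer et al. [2018]. We know of no $L^2$-estimate of order above two on quasi-uniform meshes that are unrelated to the free boundary.

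We show that the Aubin–Nitsche order $5/2$ is the true order for almost all regular data, although it is false as a worst-case estimate. Under the assumptions on the domain stated below and on the elements stated in Section 2, the results are as follows.

- Fix a sequence of quasi-uniform meshes with geometrically decreasing mesh size. For almost every regular load (Definition 3.1), the $L^2$-error is $O(h^{5/2-\varepsilon})$ for all $\varepsilon>0$, and it is not $o(h^{5/2})$ (Theorem 6.2).
- For the planar Laplacian with positive load and random boundary value, the word "regular" can be dropped (Corollary 6.3).
- Fix a regular load. For quadratic triangles constrained in all nodes, there are quasi-uniform meshes on which the error is of exact order $h^2$ (Theorem 7.1).

No maximum principle and no structure of the mesh is used. The main step is a local identity which represents the error as a derivative of the energy error with respect to the load.

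Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded convex polytope. Let $c\ge0$ and $b>0$ be constants, and let $f\in C^\infty(\bar\Omega)$. We put $L=-\Delta+c$ and $a(v,w)=\int_\Omega(\nabla v\cdot\nabla w+cvw)$. The model problem is

$$
\text{Minimize}\quad \tfrac12a(y,y)+(f,y)\qquad\text{s.t.}\quad y\in b+H_0^1(\Omega),\quad y\ge0. \tag{P}
$$

We assume that the solution operator of the homogeneous Dirichlet problem for $L$ maps $C^\infty(\bar\Omega)$ continuously into $H^s(\Omega)$ for some $s>5/2$. This holds for polygons with all angles below $2\pi/3$ and for cuboids, see Dauge [1988].

Problem (P) contains the control problem of minimizing $\frac12\|y-y_d\|_{L^2}^2+\frac\alpha2\|u\|_{H^{-1}}^2$ subject to $-\Delta y=u$, $y\in H^1_0(\Omega)$ and $y\ge-b$, cf. Gong and Tan [2023], Gangl et al. [2023]. One shifts the state by $b$ and takes $c=1/\alpha$, $f=-(y_d+b)/\alpha$. State constraints with an $L^2$ control cost are not covered.

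## 2 Motivation

We require the following properties of the discretization.

- The simplicial mesh is conforming, shape regular and quasi-uniform. Its largest diameter is $h$.
- $V_h\subset C(\bar\Omega)$ is a Lagrange space with nodes $x_i$, basis $\phi_i$ and interpolation $I_h$. It is affinely generated by one reference element whose polynomial space contains $P_2$. The basis functions of the interior nodes span $V_h^0=V_h\cap H_0^1(\Omega)$.
- The lumped masses $\omega_i^T=\int_T\phi_i$ are nonnegative. We put $\omega_i=\sum_T\omega_i^T$.
- The set $\mathcal C$ of constrained nodes contains every node with $\omega_i>0$.

Examples are $P_2$ and $P_3$ on triangles, $P_3$ on tetrahedra, and the enriched elements of Cohen et al. [2001]. Negative masses can destroy convergence already for control constraints, see Wachsmuth and Wachsmuth [2016].

Let $(f,\varphi)_h$ be either the lumped product $\sum_i\omega_if(x_i)\varphi(x_i)$ or the exact product $(f,\varphi)$. The discrete problem is

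$$
\text{Minimize}\quad \tfrac12a(y_h,y_h)+(f,y_h)_h\qquad\text{s.t.}\quad y_h\in b+V_h^0,\quad y_h(x_i)\ge0\ \ (i\in\mathcal C). \tag{P$_h$}
$$

This includes the edge midpoint scheme of Brezzi et al. [1977]. We write

$$
A=\{y=0\},\quad D=\Omega\setminus A,\quad \Gamma=\partial A,\quad e=y_h-y,\quad Q(f,\varphi)=(f,\varphi)_h-(f,\varphi).
$$

The optimality conditions are

$$
a(y,\varphi)+(f,\varphi)=\int_Af\varphi\quad(\varphi\in H_0^1),\qquad
a(y_h,\varphi)+(f,\varphi)_h=\sum_i\lambda_i\varphi(x_i)\quad(\varphi\in V_h^0), \tag{1}
$$

where $\lambda_i\ge0$, $\lambda_iy_h(x_i)=0$, and $\lambda_i=0$ for $i\notin\mathcal C$. Hence

$$
a(e,\varphi)+\int_Af\varphi+Q(f,\varphi)=\sum_i\lambda_i\varphi(x_i)\qquad\forall\varphi\in V_h^0. \tag{2}
$$

The following heuristic explains the results. In one dimension, take $y=\frac12(x-\vartheta h)_+^2$ with a small $\vartheta>0$ and a mesh vertex at zero. The piecewise quadratic function $\frac12x_+^2-\vartheta hx_+$ satisfies the discrete optimality conditions. On the whole inactive set it differs from $y$ by $-\frac12\vartheta^2h^2$. Thus every cut element produces an offset of size $h^2$, and these offsets can add up.

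On the other hand, the solution is the derivative of the optimal value with respect to the load. The offset is therefore the derivative of an energy error of size $h^3$, so it must oscillate when the free boundary moves. If one piece of the free boundary can be moved while another stays at rest, their offsets should be almost uncorrelated. Section 5 makes this precise. Mean square cancellation along a boundary is familiar from lattice point counting, see Kendall [1948]. Integration by parts in a parameter is familiar from the transversality method, see Peres and Schlag [2000].

## 3 Basic error estimate

### 3.1 Regular loads

**Definition 3.1.** The load $f$ is *regular* if $A\ne\emptyset$, $f>0$ on $A$, and $y=(\tau_+)^2$ near $\Gamma$ for a $C^\infty$ function $\tau$ with $\nabla\tau\ne0$.

If $f>0$ on $A$, the last condition says that the free boundary has no singular points, see Caffarelli [1977], Kinderlehrer and Nirenberg [1977]. The stability of this situation goes back to Schaeffer [1975]. We prove the version that we need.

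**Lemma 3.2.** *Let $f^0$ be regular and let $\mathcal P$ be a dense subspace of $C^\infty(\bar\Omega)$. There are $p_0,\dots,p_d\in\mathcal P$, an open set $U\Subset\Omega$ and a neighborhood $\mathcal O$ of $f^0$ in $C^\infty(\bar\Omega)$ with the following property. For each $f\in\mathcal O$ there is a ball $\mathcal B\subset\mathbb R^{d+1}$ centered at zero such that the loads*

$$f_t=f+\sum_{k=0}^dt_kp_k,\qquad t\in\bar{\mathcal B},$$

*satisfy, with $\partial_k=\partial/\partial t_k$:*

*(a) $f_t>0$ on $A_t$, and $\Gamma_t$ lies in a fixed compact subset of $U$. In $U$ we have $y_t=(\tau_t)_+^2$, where $\tau\in C^5(\bar U\times\bar{\mathcal B})$ and $\nabla\tau_t\neq0$.*

*(b) The map $t\mapsto y_t\in H^1(\Omega)$ is $C^1$. The derivative $\partial_ky_t$ vanishes on $A_t\cup\partial\Omega$ and solves $L\,\partial_ky_t=-p_k$ in $D_t$.*

*(c) In $U$ we have $\partial_0\tau\ge\frac12$, and $S=(\partial_k\tau/\partial_0\tau)_{k=1}^d$ satisfies $|D_xS-I|\le\frac12$.*

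*Proof.* In this proof $y,\tau,D,\Gamma$ belong to $f^0$. Let $\chi$ be a cutoff function which equals one near $\Gamma$ and is supported in the domain of $\tau$. Equip

$$\mathcal X=\{z\in H_0^1(D):Lz\in C^{5,1/2}(\bar D)\}$$

with the norm of $Lz$. By Schauder theory, $z\in C^{7,1/2}$ away from $\partial\Omega$. Thus $z/\tau\in C^{6,1/2}$ near $\Gamma$, and the product rule gives $\tau D^2(z/\tau)\in C^{5,1/2}$. Extend $z/\tau$ across $\Gamma$ by a bounded linear operator. For small $z$ define

$$
\Phi_z=\mathrm{id}-\chi\,\frac z\tau\,\frac{\nabla\tau}{2|\nabla\tau|^2},\qquad Y_z=y+(1-\chi)z,\qquad
\mathcal G(z,f)=\big(L(Y_z\circ\Phi_z^{-1})+f\big)\circ\Phi_z .
$$

In the chain rule for $\mathcal G$, second derivatives of $\Phi_z$ are multiplied by $\nabla Y_z$, which equals $2\tau\nabla\tau$ near $\Gamma$. Near $\partial\Omega$ we have $\mathcal G=Lz+f-f^0$. Hence no derivative is lost, and $\mathcal G$ is a $C^6$ map from a neighborhood of $(0,f^0)$ in $\mathcal X\times C^{20}(\bar\Omega)$ to $C^{5,1/2}(\bar D)$.

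The derivative of $z\mapsto Y_z\circ\Phi_z^{-1}$ at zero is the identity, and $Ly+f^0=0$ in $D$. So $\partial_z\mathcal G(0,f^0)=L$, and the implicit function theorem gives a $C^6$ solution $z(f)$ of $\mathcal G=0$.

Extend $Y_z\circ\Phi_z^{-1}$ by zero to $\Phi_z(A)$. This function is positive on $\Phi_z(D)$ and equals $(\tau\circ\Phi_z^{-1})_+^2$ near $\Gamma$. Since $f>0$ on $\Phi_z(A)$, it solves (P). This proves (a) and (b) for any choice of the $p_k$.

Let $\pi_0=1$ and let $\pi_1,\dots,\pi_d$ be the coordinate functions. For $p_k=-L(2\chi\tau\pi_k)$ and the load $f^0$, part (b) gives $\partial_ky=2\chi\tau\pi_k$ in $D$. Hence $\partial_k\tau=\pi_k$ in $\bar D$ near $\Gamma$. By continuity, (c) holds with strict inequalities on the closure of a thin neighborhood $U$ of $\Gamma$. It persists when the $p_k$ are approximated from $\mathcal P$ and $\mathcal O$ is small. □

Together with the theorem of Kinderlehrer and Nirenberg [1977], the lemma shows that the regular loads form an open set.

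Until Lemma 6.1 we fix a family $f_t$ as in Lemma 3.2, and we usually omit the index $t$. The mesh size is assumed to be small. Constants in $\lesssim$ depend on the family, the reference element, the mesh regularity constants and $\varepsilon$, but not on $t$ or $h$. The arbitrarily small number $\varepsilon>0$ may change from line to line.

Let $\delta$ be the signed distance to $\Gamma$, positive in $D$. Fix $R_1>0$ such that $\{|\delta|<20R_1\}$ is a tubular neighborhood contained in $U$ for all $t$. There we have $|\tau|\sim|\delta|$. We write $\|\cdot\|_E$ for the norm of $L^2(E)$, omit $E=\Omega$, and set

$$[w]_{x,R}=R^{-d/2}\|w\|_{B_R(x)}.$$

### 3.2 Estimates on a single element

Let $\varphi\in V_h$, let $T$ be an element and let $g$ be smooth. Then

$$
\Big|\int_Tg\varphi-\sum_i\omega_i^T(g\varphi)(x_i)\Big|\lesssim h^3\|\varphi\|_{W^{2,1}(T)}\lesssim h^2\|\varphi\|_{W^{1,1}(T)}. \tag{3}
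$$

To see this, split $\varphi$ into an affine Taylor polynomial $\varphi_1$ and a remainder $\varphi_2$. For $g\varphi_1$ use that the rule is exact on $P_2$. For $g\varphi_2$ use that it is exact on $\varphi_2$, so that a constant can be subtracted from $g$.

For $\eta\in C^2(T)$ and $\psi=\eta\varphi-I_h(\eta\varphi)$ we have the superapproximation estimates

$$
\begin{aligned}
\|\psi\|_T&\lesssim h\|\nabla\eta\|_{L^\infty(T)}\|\varphi\|_T,\\
\sum_{j=0}^2h^{j}\|D^j\psi\|_T&\lesssim h^2\big(\|\nabla\eta\|_{L^\infty(T)}\|\nabla\varphi\|_T+\|D^2\eta\|_{L^\infty(T)}\|\varphi\|_T\big).
\end{aligned}\tag{4}
$$

They follow by subtracting the mean values of $\eta$ and $\varphi$.

Now let $0\le\zeta\le1$ and $|D^j\zeta|\lesssim\rho^{-j}$ for $j\le2$, where $h\le\rho\lesssim1$. Let $E$ be the union of the elements meeting $\operatorname{supp}\zeta$. For $w\in V_h$ and $\varphi=I_h(\zeta^2w)$, the estimate (4) and an inverse estimate give

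$$\|\zeta^2w-\varphi\|_{H^1(T)}\lesssim (h/\rho)\big(\|\zeta\nabla w\|_T+\rho^{-1}\|w\|_T\big).$$

With one more inverse estimate we obtain, as in Demlow et al. [2011],

$$
a(w,\varphi)\ge\tfrac12\|\zeta\nabla w\|^2-C\rho^{-2}\|w\|_E^2,\qquad
\|\varphi\|_{H^1}\lesssim\|\zeta\nabla w\|+\rho^{-1}\|w\|_E. \tag{5}
$$

### 3.3 The energy error

The next lemma is a localized form of the classical energy estimate.

**Lemma 3.3.** *We have $\|e\|_{H^1}\lesssim h^{3/2}$. If $R\ge4h$ and $B_{2R}(x)\subset\{|\delta|<10R_1\}$, then*

$$[\nabla e]_{x,R}\lesssim R^{-1}[e]_{x,2R}+(h/R)^{1/2}h. \tag{6}$$

*The last term can be replaced by $h^2$ if $B_{2R}(x)$ does not meet $\{|\delta|\le h\}$.*

*Proof.* Put $w=y_h-I_hy$ and $\varphi=I_h(\zeta^2w)$ with $0\le\zeta\le1$. Complementarity gives $\lambda_i\varphi(x_i)=-\lambda_i(\zeta^2y)(x_i)\le0$. By (2),

$$a(w,\varphi)\le a(y-I_hy,\varphi)-Q(f,\varphi)-\int_Af\varphi .$$

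If $T\subset A$, then $\varphi\ge0$ in the nodes of positive mass. Hence (3) gives $-\int_Tf\varphi\lesssim h^2\|\varphi\|_{W^{1,1}(T)}$. If $T$ meets $\Gamma$, then $\varphi\ge-Ch^2$ in a node of positive mass. Hence

$$-\int_{T\cap A}f\varphi\lesssim h^2|T|+h\|\nabla\varphi\|_{L^1(T)}.$$

Let $g=h$ on the elements meeting $\Gamma$ and $g=h^2$ elsewhere. Near $\Gamma$ we have $h^{-1}|y-I_hy|+|\nabla(y-I_hy)|\lesssim g$. Away from $\Gamma$ we have $y\in H^s$. Since $\|g\|\lesssim h^{3/2}$, the choice $\zeta=1$ proves the global estimate.

A cutoff between $B_R(x)$ and $B_{3R/2}(x)$, together with (5), gives

$$\|\nabla e\|_{B_R(x)}\lesssim R^{-1}\|e\|_{B_{2R}(x)}+\|g\|_{B_{2R}(x)}.$$

This implies both local estimates. □

## 4 Local error estimates

### 4.1 Duality on the inactive set

Let $Z=H^2(D)\cap H_0^1(D)$. The operator $L:Z\to L^2(D)$ is an isomorphism, uniformly in $t$. We define

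$$B_w(z)=\int_Dw\,Lz .$$

Let $h\le\ell\le R_1/10$. We say that $w\in H_0^1(\Omega)$ is *of class $\ell$* if it has the following two properties.

- On each element $T\subset\{\delta<-\ell\}$, the function $w$ belongs to $V_h|_T$ and has a zero.
- $|a(w,\varphi)|\lesssim h^3\sum_T\|\varphi\|_{W^{2,1}(T)}$ for all $\varphi\in V_h^0$ which vanish on $\{\delta\le\ell\}$.

The first property gives $\|w\|_T\lesssim h\|\nabla w\|_T$ on those elements. Integration along the normals of $\Gamma$ then yields

$$\|w\|_{\{\delta<4\ell\}}+\ell^{1/2}\|w\|_\Gamma\lesssim\ell\|\nabla w\|. \tag{7}$$

For $x\in\Gamma$ and $10\ell\le R\le R_1$, the same holds with the left-hand side restricted to $B_R(x)$ and the right-hand side to $B_{2R}(x)$.

**Lemma 4.1.** *Let $w$ be of class $\ell$ and $z\in Z$. If $z$ vanishes on $\{\delta\le2\ell\}$ and $E$ is the union of the elements meeting its support, then*

$$|B_w(z)|\lesssim\big(h\|w\|_{H^1(E)}+h^3|E|^{1/2}\big)\|z\|_{H^2}. \tag{8}$$

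*For general $z$,*

$$|B_w(z)|\lesssim\big(\ell\|w\|_{H^1}+h^3\big)\big(\|z\|_{H^2}+\ell^{-1}\|\nabla z\|_{\{0<\delta<4\ell\}}\big). \tag{9}$$

*Consequently,*

$$\|w\|\lesssim\ell^{1/2}\big(\|w\|_{H^1}+h^2\big). \tag{10}$$

*Proof.* In the first case $B_w(z)=a(w,z-I_hz)+a(w,I_hz)$, and $I_hz$ vanishes on $\{\delta\le\ell\}$. This gives (8).

Let $\theta$ be a cutoff which equals one for $\delta\le2\ell$ and zero for $\delta\ge4\ell$. Since $z=0$ on $\Gamma$, the norm $\|\theta z\|_{H^2}$ is bounded by the second factor in (9). Using (7) for $B_w(\theta z)$ and (8) for $B_w((1-\theta)z)$ proves (9).

Finally, take $Lz=w$ in $D$. The trace theorem gives $\|\nabla z\|_{\{0<\delta<4\ell\}}\lesssim\ell^{1/2}\|z\|_{H^2}$. Together with (7) on $A$, this proves (10). □

Next we iterate a local version of this argument down to the scale $\ell$. Such iterations are standard in homogenization, see Avellaneda and Lin [1987].

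**Lemma 4.2.** *Let $w$ be of class $\ell$ and $x\in\Gamma$. Let $m_0,m_1\ge0$ with $m_0+m_1h\ge h$. Assume that*

$$[\nabla w]_{x,R}\lesssim R^{-1}[w]_{x,2R}+(h/R)^{1/2}(m_0+m_1R)\qquad(10\ell\le R\le2R_1). \tag{11}$$

*Then, for $\ell\le R\le4R_1$,*

$$[w]_{x,R}\lesssim R^{1-\varepsilon}\big(\|w\|+(\ell h)^{1/2}m_1\big)+(\ell h)^{1/2}m_0 .$$

*Proof.* Let $10\ell\le R\le R_1$, and let $Z_R$ consist of the $z\in Z$ supported in $B_R(x)$. Integration along normals gives $\|\nabla z\|_{\{0<\delta<4\ell\}}\lesssim(\ell R)^{1/2}\|z\|_{H^2}$ for $z\in Z_R$. The proof of (9), with the local form of (7), shows

$$|B_w(z)|\lesssim M\|Lz\|_D,\qquad M=(\ell R)^{1/2}\big(\|w\|_{H^1(B_{2R}(x))}+h^2R^{d/2}\big).$$

Let $W$ be the orthogonal projection of $w$ onto the closure of $LZ_R$ in $L^2(D\cap B_R(x))$. Then $\|W\|\lesssim M$. By (7), also $\|w\|_{A\cap B_R(x)}\lesssim M$.

The function $H=w-W$ is orthogonal to $LZ_R$. For $\zeta\in C_c^\infty(B_R(x))$ and $z\in Z$, this gives

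$$\int_D\zeta H\,Lz=\int_DH(2\nabla\zeta\cdot\nabla z+z\Delta\zeta).$$

The right-hand side is continuous in $z\in H_0^1(D)$, so $\zeta H\in H_0^1(D)$. Thus $H$ solves $LH=0$ and vanishes on $\Gamma\cap B_R(x)$. The boundary gradient estimate gives $|H|\lesssim(\delta/R)[w]_{x,R}$ in $D\cap B_{R/2}(x)$.

With (11), we obtain for $0<\vartheta\le\frac12$

$$[w]_{x,\vartheta R}\le C\big(\vartheta+\vartheta^{-d/2}(\ell/R)^{1/2}\big)[w]_{x,4R}+C\vartheta^{-d/2}(\ell h)^{1/2}(m_0+m_1R).$$

Choose first $\vartheta$ and then $K$ such that the coefficient of $[w]_{x,4R}$ is at most $(\vartheta/4)^{1-\varepsilon}$ for $R\ge K\ell$. Iteration from $R=R_1$ proves the assertion down to radii comparable to $\ell$. The remaining radii follow by enlarging the ball by a bounded factor. □

### 4.2 The discrete active set

We use a discrete form of the energy method for dead cores, cf. Antontsev et al. [2002].

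**Lemma 4.3.** *There is a constant $C_1$ with the following property. Let $h\le\rho\le h^{2/5}$ and $\omega_i>0$. Assume that the ball of radius $C_1\rho(1+\ln(\rho/h))$ around $x_i$ lies in $A$, and that $|y_h|\le\rho^2$ on this ball. Then $y_h(x_i)=0$.*

*Proof.* Put $F_T=\|\nabla y_h\|_T^2+\sum_j\omega_j^Ty_h(x_j)$. For elements in the ball,

$$\|y_h\|_T^2\lesssim h^2\|\nabla y_h\|_T^2+\sum_j\omega_j^Ty_h(x_j)^2\lesssim\rho^2F_T .$$

Let $N\ge2$, and let $F_k$ be the sum of $F_T$ over the elements in the closed ball of radius $2h+kN\rho$ around $x_i$. Test (1) with $\varphi=I_h(\zeta^2y_h)$, where $\zeta$ is a cutoff between two consecutive balls. The multiplier term vanishes. By (3), (5) and $f\gtrsim1$ on $A$,

$$F_k\le CN^{-2}F_{k+1}+Ch^4\big((k+1)N\rho\big)^d .$$

Fix $N$ such that $CN^{-2}\le\frac12$. An inverse estimate gives $F_n\lesssim n^d(\rho/h)^{d+4}h^{d+2}$. Therefore

$$F_0\lesssim2^{-n}n^d(\rho/h)^{d+4}h^{d+2}+h^4\rho^d .$$

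The last term is $o(h^{d+2})$. For any fixed $\gamma>0$, we thus obtain $F_0\le\gamma^2h^{d+2}$ if $n$ is a sufficiently large multiple of $1+\ln(\rho/h)$. Then

$$\lambda_i=a(y_h,\phi_i)+(f,\phi_i)_h\ge\omega_if(x_i)-C(\gamma+h)h^d .$$

Since $\omega_i\gtrsim h^d$, a small $\gamma$ gives $\lambda_i>0$. □

Put $\sigma=h+|\delta|$. We write $w\preceq G$ if $[w]_{x,\sigma(x)/8}\lesssim G(x)$ whenever $|\delta(x)|<R_1$. All majorants $G$ below vary only by a bounded factor on these balls. By Fubini's theorem and the Cauchy–Schwarz inequality, the integral of a product of two functions is then bounded by the integral of the product of their majorants, taken over a correspondingly enlarged set.

**Lemma 4.4.** *There is a constant $K$ such that the following holds with $\ell=Kh$:*

$$y_h(x_i)>0\ \text{ if }\delta(x_i)>\ell,\qquad y_h(x_i)=0\ \text{ if }\delta(x_i)<-\ell\text{ and }\omega_i>0. \tag{12}$$

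*The error $e$ is of class $\ell$. Moreover, $\|e\|+\|e\|_{L^\infty(\Gamma)}\lesssim h^2$ and*

$$e\preceq h^2,\qquad\nabla e\preceq h^2/\sigma,\qquad\mathbf 1_Ae\preceq h^3/\sigma. \tag{13}$$

*Proof.* Lemma 3.3, the embedding $H^1\subset L^6$ and an inverse estimate give $\|e\|_{L^\infty}\lesssim h$. In $D$ we have $y\gtrsim\delta^2$. With Lemma 4.3, we obtain (12) for $\ell_0=Ch^{1/2}|\ln h|$.

Assume that (12) holds for some $\ell\in[h,\ell_0]$. By (2), the error is of class $\ell$. Apply (10), and then Lemma 4.2 with $m_0=h$ and $m_1=0$. This gives

$$\|e\|+[e]_{x,R}\lesssim\ell^{1/2}h^{3/2}\qquad(x\in\Gamma,\ \ell\le R\le4R_1). \tag{14}$$

By (6), the quantity $\ell[\nabla e]_{x,4\ell}$ obeys the same bound. We apply the scaled embedding into $L^6(B_{4\ell}(x))$ and an inverse estimate to $y_h-I_hy$. It follows that

$$|e|\lesssim(\ell/h)^{d/6}\ell^{1/2}h^{3/2}\le h\ell\qquad\text{on }\{|\delta|\le2\ell\}. \tag{15}$$

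Take $\rho=C(h\ell)^{1/2}$. If $\ell/h$ exceeds a fixed constant, then $C_1\rho(1+\ln(\rho/h))\le\ell/2$. In that case Lemma 4.3 applies to the nodes of positive mass with $-\ell\le\delta<-\ell/2$. After enlarging the constant, (15) and $y\gtrsim\delta^2$ give $y_h>0$ for $\ell/2<\delta\le\ell$. So (12) holds with $\ell/2$. Repeating this step, we reach $\ell=Kh$.

Now (14) and (15) give the bounds for $e$. Where $\sigma\le20\ell$, the other two bounds in (13) follow from (14) and (6) on a ball of radius $Ch$ centered on $\Gamma$. Elsewhere we use the interior form of (6) with $R=\sigma/4$. In $A$ we also use $\|e\|_T\lesssim h\|\nabla e\|_T$. □

From now on $\ell=Kh$.

### 4.3 The derivative with respect to the load

For a point $x_*\in U$ we define vector fields in parameter space by

$$\mathsf V_k=\partial_k-S_k(x_*,t)\,\partial_0,\qquad k=1,\dots,d.$$

They leave the value of $\tau$ at $x_*$ unchanged. Indeed,

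$$\beta_k(x):=\mathsf V_k\tau(x)=\partial_0\tau(x)\big(S_k(x)-S_k(x_*)\big).$$

By Lemma 3.2(c),

$$|\beta(x)|\sim|x-x_*|\quad\text{on balls around $x_*$ contained in }U. \tag{16}$$

Fix $k$ and denote the application of $\mathsf V=\mathsf V_k$ by a dot. We put $v=\dot y$, so that $v=2\tau_+\beta_k$ in $U$.

For a fixed mesh, $t\mapsto(y_h,\lambda)$ is Lipschitz continuous, hence differentiable almost everywhere. We only consider points of differentiability. Call $x_i$ *active* if $i\in\mathcal C$ and $y_h(x_i)=0$. At an active node the function $t\mapsto y_h(x_i)$ attains its minimum, so $\dot y_h(x_i)=0$. At every other node, $\lambda_i$ vanishes in a neighborhood of $t$. Consequently,

$$\lambda_i\dot y_h(x_i)=0\ \text{ for all }i,\qquad a(\dot y_h,\varphi)+(\dot f,\varphi)_h=0 \tag{17}$$

for all $\varphi\in V_h^0$ which vanish in the active nodes.

**Lemma 4.5.** *Put $r(x)=\sigma(x)+|x-x_*|$. The function $\dot e$ is of class $\ell$, and*

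$$\dot e\preceq h^{1-\varepsilon}r,\qquad\nabla\dot e\preceq h^{1-\varepsilon}r/\sigma,\qquad\mathbf 1_A\dot e\preceq h^{2-\varepsilon}r/\sigma. \tag{18}$$

*Moreover, with elementwise derivatives,*

$$D^j\dot y_h\preceq h^{-\varepsilon}r\sigma^{1-j},\qquad j=0,1,2. \tag{19}$$

*Proof.* The first assertion follows from (12), (17) and (3).

Let $v_h\in V_h^0$ agree with $v$ in the nodes with $\delta>2\ell$ and vanish in all other nodes. Then $w=\dot y_h-v_h$ vanishes in the active nodes, and so does $\varphi=I_h(\zeta^2w)$. From (17) and $Lv=-\dot f$ in $D$, we get

$$a(w,\varphi)=a(v-v_h,\varphi)-Q(\dot f,\varphi)-\int_A\dot f\varphi+\int_\Gamma2\beta_k|\nabla\tau|\,\varphi .$$

By (12), the estimate (7) applies to $\varphi$. It gives $\|\varphi\|_A+h^{1/2}\|\varphi\|_\Gamma\lesssim h\|\nabla\varphi\|$. The quantity $h^{-1}|v-v_h|+|\nabla(v-v_h)|$ is $O(h+|x-x_*|)$ on $\{|\delta|\le3\ell\}$. It is $O(h)$ in the rest of $\{|\delta|<10R_1\}$. Moreover, $v\in H^2(D)$.

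With $\zeta=1$ we obtain $\|\dot e\|_{H^1}\lesssim h^{1/2}$. Thus $\|\dot e\|\lesssim h$ by (10). With a cutoff and (5), we obtain (11) for $\dot e$, where $m_0=|x-x_*|$ and $m_1=1$. On balls away from $\{|\delta|\le3\ell\}$, we obtain

$$[\nabla\dot e]_{x,R}\lesssim R^{-1}[\dot e]_{x,2R}+h.$$

Lemma 4.2 gives $[\dot e]_{x,R}\lesssim h^{1-\varepsilon}(R+|x-x_*|)$ for $x\in\Gamma$ and $\ell\le R\le 4R_1$. Now (18) follows in the same way as (13).

For $j=0,1$, the bound (19) follows from $\dot y_h=2\tau_+\beta_k+\dot e$. For $j=2$, apply an inverse estimate to $\dot y_h$ where $\sigma\le20\ell$, and to $\dot y_h-I_hv$ elsewhere. □

The factor $r$ in (18) is essential. Near $x_*$, it makes $\dot e$ almost as small as $e$ itself.

## 5 Error estimates in the mean

We write $B=B_e$. Fix a dyadic number $R_0$ so small that all balls of radius $CR_0$ used below lie in $\{|\delta|<R_1/2\}$.

### 5.1 A local energy identity

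For a weight $\eta$ we define the local energy error

$$F[\eta]=\frac12\int_\Omega\eta\,(|\nabla e|^2+ce^2)+\int_A\eta fe .$$

**Lemma 5.1.** *Let $\eta(\cdot,t)\in C_c^2(U)$ be continuously differentiable in $t$. Then $F[\eta]$ is locally Lipschitz in $t$. Let $h\le R\le R_0$. At a point $t$ of differentiability of $y_h$, assume that $|\delta(x_*)|\lesssim R$, $\operatorname{supp}\eta\subset B_{CR}(x_*)$, and*

$$|D^j\eta|\lesssim r^{-1-j}\quad(j=0,1,2),\qquad|\dot\eta|\lesssim r^{-1}. \tag{20}$$

*Then*

$$|F[\eta]|+\big|B(\eta v)+\mathsf V(F[\eta])\big|\lesssim h^{3-\varepsilon}R^{d-2}.$$

*Proof.* By (1), we have $\int_A\eta fe=a(y,\eta e)+(f,\eta e)$. In this form $F[\eta]$ is Lipschitz and can be differentiated by the product rule. Since $v=0$ on $A$, the result is

$$\mathsf V(F[\eta])=F[\dot\eta]+\int\eta(\nabla e\cdot\nabla\dot e+ce\dot e)+a(v,\eta e)+(\dot f,\eta e)+\int_Af\eta\dot y_h .$$

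Inserting $\dot e=\dot y_h-v$, we find

$$\int\eta(\nabla e\cdot\nabla\dot e+ce\dot e)+a(v,\eta e)=a(e,\eta\dot y_h)+\int\nabla\eta\cdot(e\nabla v-v\nabla e)-\int\dot e\,\nabla\eta\cdot\nabla e .$$

Since $Lv=-\dot f$ in $D$ and $v=0$ on $\Gamma$, integration by parts gives

$$B(\eta v)=-\int_D\dot f\eta e-\int\nabla\eta\cdot(e\nabla v-v\nabla e).$$

Put $\varphi=I_h(\eta\dot y_h)$ and $\psi=\eta\dot y_h-\varphi$. By (17), the multiplier term in (2) vanishes for this $\varphi$. Combining these relations yields the exact identity

$$
B(\eta v)+\mathsf V(F[\eta])=F[\dot\eta]+\int_A\dot f\eta e-\int\dot e\,\nabla\eta\cdot\nabla e+a(e,\psi)+\int_Af\psi-Q(f,\varphi). \tag{21}
$$

We claim that $F[\eta]$ and each term on the right-hand side are bounded by $Ch^{3-\varepsilon}J$, where

$$J=\int_{B_{CR}(x_*)}\frac{dx}{\sigma r}.$$

- For $F[\eta]$ and the first three terms, this follows from (13), (18) and (20).
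- By (4) and (19), we have $D^j\psi\preceq h^{2-j-\varepsilon}/r$ for $j\le2$. Together with (13), this bounds $a(e,\psi)$.
- On the elements meeting $A$, the estimates (18) and (19) give $\dot y_h\preceq h^{2-\varepsilon}r/\sigma$. The first estimate in (4) then gives $\mathbf 1_A\psi\preceq h^{3-\varepsilon}/(\sigma r)$.
- By (19) and the bound for $\psi$, we have $D^j\varphi\preceq h^{-\varepsilon}/\sigma$ for $j\le2$. Together with (3) and $r\lesssim1$, this bounds $Q(f,\varphi)$.

On each level set of $\delta$, the integral of $1/r$ over $B_{CR}(x_*)$ is $O(R^{d-2}|\ln h|)$. Hence $J\lesssim R^{d-2}|\ln h|^2$. □

### 5.2 Cancellation along the free boundary

Let $\kappa$ be the tensor product B-spline of degree four with integer knots, and put $\kappa_{R,j}(x)=\kappa(x/R-j)$ for $j\in\mathbb Z^d$. For each $R$ these functions form a partition of unity. Let $\Theta\in C_c^\infty(-2,2)$ equal one on $[-1,1]$.

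Choose a dyadic number $\rho_0\sim h$, independent of $t$, such that $\rho_0\ge h$ and $\tau\le\rho_0$ on $\{0\le\delta\le4\ell\}$. For dyadic $R\in[\rho_0,R_0]$ we define

$$\chi_{R,j}=\kappa_{R,j}\,\Theta(\tau/R),\qquad X_{R,j}=B(\tau\chi_{R,j}).$$

Here $\chi_{R,j}$ is extended by zero outside the tubular neighborhood. The number $X_{R,j}$ collects the offsets of Section 2 along a piece of $\Gamma$ of diameter $R$. The estimate (13) only gives $X_{R,j}^2\lesssim h^4R^{2d-2}$. The next lemma gains the factor $h^{1-\varepsilon}/R$ in the mean.

**Lemma 5.2.** *For $0\le\mu\in C_c^1(\mathcal B)$ we have*

$$\int\sum_jX_{R,j}^2\,\mu\,dt\lesssim h^{5-\varepsilon}R^{d-2}.$$

*Proof.* Fix $j$ and write $\chi=\chi_{R,j}$, $X=X_{R,j}$.

*Step 1: decomposition of one factor.* Put $\theta_{\rho_0}=\Theta(\tau/\rho_0)$. For dyadic $\rho\in(\rho_0,2R]$, put $\theta_\rho=\Theta(\tau/\rho)-\Theta(2\tau/\rho)$. For $q=(\rho,i)$ with $i\in\mathbb Z^d$, define

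$$x_q=\rho i,\qquad z_q=\tau\chi\,\theta_\rho\,\kappa_{\rho,i},\qquad X_q=B(z_q).$$

Then $X=\sum_qX_q$. Call $q$ *relevant at $t$* if the supports of $\kappa_{\rho,i}$ and $\kappa_{R,j}$ have a common point in the tubular neighborhood with $|\tau_t|\le2\rho$. Otherwise $X_q$ vanishes in a neighborhood of $t$. For each $t$ there are $O((R/\rho)^{d-1})$ relevant indices of scale $\rho$. They satisfy $|\delta(x_q)|\lesssim\rho$.

For the index $q$ we use the fields $\mathsf V_k$ with $x_*=x_q$. On the support of $z_q$ we have $\sigma\sim r\sim\rho$ and $|\beta|\lesssim\rho$. Therefore

$$|D^mz_q|+|D^m\mathsf V_kz_q|\lesssim\rho^{1-m},\qquad m=0,1,2.$$

We claim that

$$|X_q|\lesssim h^3\rho^{d-2},\qquad|\mathsf V_kX_q|\lesssim h^{2-\varepsilon}\rho^{d-1}. \tag{22}$$

For $\rho=\rho_0$, the first bound follows directly from $e\preceq h^2$. For $\rho>\rho_0$, it follows from (8) and (13). The function $X_q$ is Lipschitz in $t$, and differentiation of the integral over $D$ gives

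$$\mathsf V_kX_q=B_{\dot e}(z_q)+\int_De\,L(\mathsf V_kz_q)+\int_\Gamma e\,Lz_q\,\frac{\beta_k}{|\nabla\tau|}.$$

The first term is $O(h^{2-\varepsilon}\rho^{d-1})$ by (18), combined with (8) if $\rho>\rho_0$. The second term is $O(h^2\rho^{d-1})$ by (13). The third term occurs only for $\rho=\rho_0$. It is $O(h^2\rho^{d-1})$ because $|e|\lesssim h^2$ on $\Gamma$. This proves (22).

Summing over the relevant indices, we obtain

$$
\sum_q\Big(|X_q|+\sum_k|\mathsf V_kX_q|\Big)\lesssim h^{2-\varepsilon}R^{d-1},\qquad
\sum_qh^2\rho^{d-1}|X_q|\lesssim h^{5-\varepsilon}R^{2d-3}. \tag{23}
$$

*Step 2: representation of the other factor.* For each $q$ put

$$\zeta_q=\Theta(|x-x_q|/\rho),\qquad\eta_{q,k}=\chi\,(1-\zeta_q)\frac{\beta_k}{2|\beta|^2}.$$

Since $\mathsf V_ky=2\tau\beta_k$ in $D\cap U$, we have there

$$\tau\chi=\tau\chi\zeta_q+\sum_k\eta_{q,k}\,\mathsf V_ky .$$

Let $q$ be relevant at $t$. Then $|B(\tau\chi\zeta_q)|\lesssim h^2\rho^{d-1}$ by (13). On the support of $\eta_{q,k}$ we have $\rho\le|x-x_q|\lesssim R$. By (16), this implies $|\beta|\sim r\lesssim R$ and $\mathsf V_k\chi=O(1)$. Since $\beta(x_q)=0$ for all $t$, we also have $|\mathsf V_k\beta|\lesssim r$. Thus $\eta_{q,k}$ satisfies (20), and Lemma 5.1 gives

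$$X=-\sum_k\mathsf V_k(F[\eta_{q,k}])+O\big(h^2\rho^{d-1}+h^{3-\varepsilon}R^{d-2}\big). \tag{24}$$

*Step 3: integration by parts in $t$.* Multiply (24) by $X_q\mu$ and integrate. The functions involved are Lipschitz, so

$$-\int\mathsf V_k(F[\eta_{q,k}])\,X_q\,\mu\,dt=\int F[\eta_{q,k}]\,\big(\mu\,\mathsf V_kX_q+X_q\operatorname{div}_t(\mu\mathsf V_k)\big)\,dt .$$

The divergence is bounded. Wherever $q$ is relevant, Lemma 5.1 gives $|F[\eta_{q,k}]|\lesssim h^{3-\varepsilon}R^{d-2}$. We sum over $q$ under the integral and use (23). This yields

$$\int X_{R,j}^2\,\mu\,dt\lesssim h^{5-\varepsilon}R^{2d-3}\,\big|\{t\in\mathcal B:\operatorname{dist}(Rj,\Gamma_t)\le CR\}\big| .$$

Each $t$ belongs to $O(R^{1-d})$ of the sets on the right. Summation over $j$ completes the proof. □

### 5.3 The error on the whole domain

**Theorem 5.3.** *Let $f_t$, $t\in\mathcal B$, be a family as in Lemma 3.2. For every $\varepsilon>0$,*

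$$\int_{\frac12\mathcal B}\|y_t-y_{t,h}\|_{L^2(\Omega)}^2\,dt\le C_\varepsilon\,h^{5-\varepsilon}.$$

*The constant depends on the mesh only through its shape regularity and quasi-uniformity.*

*Proof.* By (7) and Lemma 3.3, we have $\|e\|_A\lesssim h^{5/2}$. Moreover, $\|e\|_D$ is bounded by a constant times the supremum of $|B(z)|$ over all $z\in Z$ with $\|z\|_{H^2}=1$. Fix such a $z$.

In local coordinates $(x',\tau)$ we have $z/\tau=\int_0^1\partial_\tau z(x',\vartheta\tau)\,d\vartheta$. Hence $z/\tau$ is bounded in $H^1(\{0<\delta<R_1\})$. Let $\xi\in H^1(\mathbb R^d)$ be a bounded extension. Define

$$\xi_R=\sum_j\bar\xi_{R,j}\,\kappa_{R,j},$$

where $\bar\xi_{R,j}$ is the mean of $\xi$ on $B_R(Rj)$. Poincaré's inequality gives

$$\|\xi-\xi_R\|_{\mathbb R^d}+R\|\nabla\xi_R\|_{\mathbb R^d}\lesssim R .$$

The dyadic spline spaces are nested, and the B-spline basis is $L^2$-stable. With the convention $\xi_{2R_0}=0$, we can therefore write

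$$\xi_R-\xi_{2R}=\sum_j\gamma_{R,j}\kappa_{R,j},\qquad\sum_j\gamma_{R,j}^2\lesssim R^{2-d}.$$

We split

$$z=z_0+\sum_{\rho_0\le R\le R_0}\sum_j\gamma_{R,j}\,\tau\chi_{R,j}.$$

Since $\|\tau\chi_{R,j}\|_{H^2}^2\lesssim R^{d-2}$, each dyadic level is bounded in $H^2(D)$. So $z_0\in Z$ and $\|z_0\|_{H^2}\lesssim|\ln h|$.

On $\{0<\delta<4\ell\}$ the sum telescopes, and $z_0=\tau(\xi-\xi_{\rho_0})$. Thus $\|\nabla z_0\|_{\{0<\delta<4\ell\}}\lesssim h$. Now (9) gives $|B(z_0)|\lesssim h^{5/2}|\ln h|$. The Cauchy–Schwarz inequality for the remaining terms leads to

$$\|e\|^2\lesssim h^5|\ln h|^2+|\ln h|\sum_{\rho_0\le R\le R_0}R^{2-d}\sum_jX_{R,j}^2 .$$

Lemma 5.2, with $\mu=1$ on $\frac12\mathcal B$, finishes the proof. □

## 6 Error estimates for almost every load

We fix a sequence of meshes as in Section 2, with uniform regularity constants and with $h_n\le C\gamma^n$ for some $\gamma<1$. The meshes need not be nested. We begin with a lower bound.

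**Lemma 6.1.** *For almost every $t\in\mathcal B$,*

$$\limsup_{n\to\infty}\,h_n^{-5/2}\inf_{\varphi\in V_{h_n}}\|y_t-\varphi\|>0 .$$

*Proof.* Let $x_T$ be the incenter of $T$. Let $N_h(t)$ be the number of elements with $|\tau_t(x_T)|\le\vartheta h$, where $\vartheta$ is small and fixed. On the rescaled inscribed ball of such an element,

$$h^{-2}y_t(x_T+h\hat x)=(a_0+\nu\cdot\hat x)_+^2+O(h),\qquad |a_0|\le\vartheta,\quad|\nu|\sim1.$$

By compactness, these functions have a uniformly positive distance from the polynomials of any fixed degree. Hence $\inf_\varphi\|y_t-\varphi\|^2\gtrsim h^{d+4}N_h(t)$.

Clearly $N_h\lesssim h^{1-d}$. Let $\mathcal B'\subset\mathcal B$ be a cube of side length $\rho$, and let $h\ll\rho$. Fix $t_1,\dots,t_d$ and let $t_0$ run through the cube. Since $\partial_0\tau\sim1$, the free boundary passes $\gtrsim\rho h^{-d}$ incenters. Each of them is counted for a $t_0$-interval of length $\gtrsim h$. Thus $\int_{\mathcal B'}N_h\,dt\gtrsim h^{1-d}|\mathcal B'|$.

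It follows that $N_h\gtrsim h^{1-d}$ on a fixed proportion of $\mathcal B'$, with constants independent of $\mathcal B'$. The set of $t$ for which this happens for infinitely many $n$ occupies at least the same proportion of every cube. By the Lebesgue density theorem, it has full measure. □

To give a meaning to "almost every load", we consider random series

$$f=f_*+\sum_{m=1}^\infty\xi_mg_m \tag{25}$$

with $f_*,g_m\in C^\infty(\bar\Omega)$ and the following properties.

- The $g_m$ span a dense subspace of $C^\infty(\bar\Omega)$.
- The $\xi_m$ are independent real random variables with Lebesgue densities.
- The series converges in $C^\infty(\bar\Omega)$ almost surely.

For example, one can take suitably scaled monomials with uniform or Gaussian coefficients. The perturbation of $f_*$ may be arbitrarily small.

**Theorem 6.2.** *Let the mesh sequence be as above and let $f$ be given by (25). With probability one, the following holds. If $f$ is regular, then for every $\varepsilon>0$ there is a constant $C$, depending on $f$, $\varepsilon$ and the mesh sequence, such that*

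$$\|y-y_{h_n}\|_{L^2(\Omega)}\le C\,h_n^{5/2-\varepsilon}\qquad\text{for all }n. \tag{26}$$

*Moreover, $\limsup_nh_n^{-5/2}\|y-y_{h_n}\|_{L^2(\Omega)}>0$.*

*Proof.* Let $\mathcal N\subset C^\infty(\bar\Omega)$ be the set of loads for which one of the two conclusions fails. It is a Borel set, since each error depends continuously on the load.

Apply Lemma 3.2 with $\mathcal P=\operatorname{span}\{g_m\}$. The space $C^\infty(\bar\Omega)$ is separable and metrizable, so countably many open neighborhoods $\mathcal O$ cover the regular loads. It suffices to show that $\mathcal N\cap\mathcal O$ has probability zero for each of them.

For each family $f_t$ based at a point of $\mathcal O$, Theorem 5.3 gives

$$\int_{\frac12\mathcal B}\sum_nh_n^{-5+2\varepsilon}\|y_t-y_{t,h_n}\|^2\,dt\lesssim\sum_nh_n^\varepsilon<\infty .$$

We use this for a sequence $\varepsilon\to0$, together with Lemma 6.1. It follows that $f_t\notin\mathcal N$ for almost all small $t$.

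Hence $\mathcal N\cap\mathcal O$ meets every translate of $\operatorname{span}\{p_0,\dots,p_d\}$ in a Lebesgue null set. Choose $M$ such that all $p_k$ lie in $\operatorname{span}\{g_1,\dots,g_M\}$. By Fubini's theorem, $\mathcal N\cap\mathcal O$ also meets every translate of this larger space in a null set. Conditioning on $(\xi_m)_{m>M}$ proves the assertion. □

For the classical planar problem, regularity itself holds almost surely.

**Corollary 6.3.** *Let $d=2$ and $c=0$. Assume that the load (25) is almost surely positive on $\bar\Omega$. Let $b$ be independent of $f$ and have a Lebesgue density on $(0,\infty)$. Then, with probability one, (26) holds for every $\varepsilon>0$.*

*Proof.* We use the following result of Franceschini and Zatoń [2021, Theorem 1.2(ii)]. Let $u^b\ge0$ be a monotone family of solutions of $\Delta u=f\mathbf 1_{\{u>0\}}$ in a disc, with a fixed smooth $f$ that has a positive lower bound. Assume that, for each $b$, we have $u^{b'}-u^b\gtrsim b'-b$ for $b'>b$ on each compact part of the boundary circle where $u^b>0$. Then the set of $b$ for which singular free boundary points occur has Hausdorff dimension zero.

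Fix $f>0$ and let $y^b$ be the solution of (P). Since $y^b$ is subharmonic, every component of $\{y^b>0\}$ reaches $\partial\Omega$. So this set is connected. For $b'>b$, the difference $y^{b'}-y^b$ is nonnegative, harmonic in $\{y^b>0\}$, and equal to $b'-b$ on $\partial\Omega$. Harnack's inequality gives the required lower bound.

Covering $\Omega$ by countably many discs, we see that for almost every $b$ either $f$ is regular or $A=\emptyset$. The set of these pairs $(f,b)$ is open, as $y(f,b)=b\,y(f/b,1)$. By Fubini's theorem it has probability one.

If $A=\emptyset$, the unconstrained discrete solution is positive for small $h$, and the linear theory gives the order $5/2$. In the regular case we apply Theorem 6.2 for each $b$. □

## 7 Exceptional meshes

In Theorem 6.2 the meshes are fixed before the load is drawn. This order cannot be reversed.

**Theorem 7.1.** *Let $d=2$, let $V_h$ consist of $P_2$ elements, and let all nodes be constrained. For every regular load there is a shape regular, quasi-uniform family of meshes with $h\to0$ on which $\|y-y_h\|_{L^2(\Omega)}\sim h^2$.*

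*Proof.* The upper bound is contained in Lemma 4.4. For the lower bound, apply Lemma 3.2 with $f^0=f$. Consider $f_t=f+tp_0$ with the scalar parameter $t=\vartheta h$, where $\vartheta>0$ is small. A dot now denotes $d/dt$. We show that $y_h$ is close to

$$\tilde y=y_t-t\dot y_t$$

and that $y=y_0$ is not.

We have $L\tilde y=-f$ in $D_t\supset D$, and $\tilde y=(\tau_t)_+(\tau_t-2t\dot\tau_t)$ in $U$. Hence, for $\varphi\in H_0^1(\Omega)$,

$$a(\tilde y,\varphi)+(f,\varphi)=\int_{A_t}f\varphi+\int_{\Gamma_t}m\varphi,\qquad m=2t\dot\tau_t|\nabla\tau_t|\ge0. \tag{27}$$

The difference $y-\tilde y$ solves the homogeneous equation in $D$ and vanishes on $\partial\Omega$. On $\Gamma$ it equals $t^2\dot\tau_0^2+O(t^3)$. The maximum principle gives

$$\|y-\tilde y\|\gtrsim\vartheta^2h^2. \tag{28}$$

Choose a mesh fitted to $\Gamma_t$ in the usual sense: certain edges form an inscribed polygon $\Gamma_h$, which bounds an approximation $A_h$ of $A_t$. The mesh constants can be taken independent of $t$. Indeed, one can move the vertices of a mesh fitted to $\Gamma$ by the diffeomorphism from the proof of Lemma 3.2. The distance between $\Gamma_h$ and $\Gamma_t$ is $O(h^2)$. All nodes off $\Gamma_h$ have distance $\gtrsim h$ from $\Gamma_t$. We fix $\vartheta$ so small that $\tilde y\ge0$ in these nodes.

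Let $w_h\in b+V_h^0$ vanish in the nodes on $\Gamma_h$ and agree with $\tilde y$ in all other nodes. Then $w_h$ is feasible and vanishes on $A_h$. The smooth function $\tau_t(\tau_t-2t\dot\tau_t)$ is $O(h^3)$ on $\Gamma_h$. Its gradient is $O(h)$ between $\Gamma_h$ and $\Gamma_t$, and this region has area $O(h^2)$. Therefore

$$\|w_h-\tilde y\|_{H^1}\lesssim h^2+h^{s-1}.$$

Put $\varphi=y_h-w_h$. From (1) and (27),

$$a(\varphi,\varphi)\le a(\tilde y-w_h,\varphi)-Q(f,\varphi)-\int_{A_t}f\varphi-\int_{\Gamma_t}m\varphi .$$

The function $\varphi$ is nonnegative in all nodes of the closed set $A_h$. By (3),

$$-\int_{A_t}f\varphi\lesssim h^2\big(\|\varphi\|_{H^1}+\|\varphi\|_{L^\infty}\big).$$

By Simpson's rule, the integral of $\varphi$ over each edge of $\Gamma_h$ is nonnegative. We replace each arc of $\Gamma_t$ by its chord, and $m$ by a nonnegative constant on it. Since $\|m\|_{C^1}\lesssim h$, this gives

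$$-\int_{\Gamma_t}m\varphi\lesssim h^2\|\varphi\|_{L^\infty}+h^3\|\nabla\varphi\|_{L^\infty}\lesssim h^2\|\varphi\|_{L^\infty}.$$

The discrete Sobolev inequality $\|\varphi\|_{L^\infty}\lesssim|\ln h|^{1/2}\|\varphi\|_{H^1}$ and $s>5/2$ now yield $\|y_h-\tilde y\|_{H^1}=o(h^{3/2})$.

Enlarge $\ell=Kh$, if necessary, so that $\Gamma_t\subset\{|\delta|<\ell\}$. By (12) and (27), the function $y_h-\tilde y$ is of class $\ell$. Hence (10) gives $\|y_h-\tilde y\|=o(h^2)$. Together with (28), this proves the lower bound. □
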